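# The Spherical Covariogram on Thin Sampling Sets: A Critical Dimension of 3/2 and Orthogonality Without Consistent Estimation

Claude

*Autonomous unpublished manuscript*

Suppose that a mean-0 Gaussian process is observed without error on a bounded infinite set in $\mathbb R^d$, $d\le3$. Two exponential covariograms then give equivalent measures exactly when they have the same ratio of variance to range, whatever the set. This article asks on which sets the same rule holds for the spherical covariogram. The rule fails whenever the closure of the set has positive $3/2$-dimensional Hausdorff measure. On Ahlfors regular planar sets it holds if and only if the dimension is below $3/2$. For arbitrary sets it holds when the upper box dimension is below $5/4$ in the plane, or below 1 in space. Between these values and $3/2$, the largest possible Hausdorff dimension of the set of exceptional ranges is determined exactly. For parallel transects, with ranges between the width and the length of the survey, an integral test decides equivalence. Some explicit systems of transects make all of these ranges pairwise orthogonal and still admit no consistent estimator of the range.

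KEY WORDS: Distance set; Equivalent measures; Fixed-domain asymptotics; Hausdorff dimension; Microergodic parameter; Spherical covariogram; Transect sampling.

## 1. INTRODUCTION

Spatial data are often collected on a small part of the study region, such as a system of flight lines or a river network. Fixed-domain theory, by contrast, usually lets the sampling locations fill an open set. The theorem of Zhang (2004, thm. 2) is an exception, because it holds on *every* bounded infinite set $T\subset\mathbb R^d$, $d\le 3$. For the exponential covariogram $\sigma^2\exp(-h/\theta)$, it says that two Gaussian measures are equivalent on $T$ if and only if they share the ratio $\sigma^2/\theta$. I call this the *ratio rule*. Zhang (2004, sec. 5) pointed out that his results would carry over to the spherical covariogram if the ratio rule could be proved for it.

There are reasons to expect trouble. The second derivative of the spherical covariogram jumps at the range. Stein and Handcock (1989) showed that, in three dimensions, observations about one range away can have a nonnegligible effect on kriging. Mardia and Watkins (1989) linked the lack of smoothness to multimodal likelihoods. However, the jump can be detected only through pairs of locations about one range apart, and a thin set may have few such pairs. The question studied here is therefore how large a sampling set must be before it reveals the range.

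Later work does not appear to address this question. Anderes (2010) and Pillai (2026) treated the Matérn class in dimensions $d>4$ and $d=4$. Bevilacqua, Faouzi, Furrer, and Porcu (2019) obtained a rule of Zhang's type for compactly supported covariograms that are sufficiently smooth at the edge of the support. Castruccio (2026) characterized equivalence for spectral densities with power-law expansions. His assumptions exclude oscillating terms of the size present in the spherical model for $d=2,3$, and his orthogonality result requires a domain with an interior.

I show that the answer is governed by the continuous unit distance problem studied by Oberlin and Oberlin (2015). In the plane, the critical dimension is $3/2$, the exponent in the distance theorem of Falconer (1985). At this dimension a second source of inconsistency appears. Zhang deduced inconsistency from equivalence of measures, whereas here consistent estimation can fail although the measures are pairwise orthogonal. Such a gap is known for abstract families of measures (Mauldin, Preiss, and von Weizsäcker 1983). It turns out to occur for a standard covariogram observed on straight transects.

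Section 2 fixes the model and the notions of dimension. Section 3 states the results, Section 4 applies them to specific sampling sets, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. THE SPHERICAL COVARIOGRAM AND VISIBLE RANGES

The spherical covariogram with variance $\sigma^2$ and range $\theta$ is $\sigma^2\{1-1.5(h/\theta)+.5(h/\theta)^3\}$ for $h<\theta$, and 0 otherwise. With $c=\sigma^2/\theta$, it equals $cK_\theta(h)$, where

$$K_\theta(h)=(\theta-h)_+^2\,\frac{2\theta+h}{2\theta^2}.\tag{1}$$

Let $P_{c,\theta}$ be the corresponding mean-0 Gaussian measure. Let $P_*$ be the mean-0 Gaussian measure with the exponential covariogram $K_*(h)=1.5e^{-h}$, which has the same slope at the origin as every $K_\theta$. Equivalence and orthogonality "on $T$" refer to the $\sigma$-algebra generated by the process at the points of $T$. Throughout, $T$ is a bounded infinite subset of $\mathbb R^d$, $d\le3$.

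Call a range $\theta$ *visible* on $T$ if $P_{1,\theta}$ and $P_*$ are orthogonal on $T$. Write $V(T)$ for the set of visible ranges.

Three notions of size are needed. Hausdorff dimension is denoted by $\dim_H$. The *upper box dimension* of $T$ is $\limsup_{r\to0}\log N(T,r)/\log(1/r)$, where $N(T,r)$ is the least number of balls of diameter $r$ that cover $T$. A compact set is *Ahlfors regular* of dimension $s$ if it carries a measure under which each ball of radius $r\le1$ centered in the set has mass between two fixed positive multiples of $r^s$.

## 3. EQUIVALENCE, ORTHOGONALITY, AND ESTIMATION OF THE RANGE

The first result reduces the comparison of two ranges to a property of each range separately.

**Theorem 1.** Let $\theta_1\ne\theta_2$. Then $P_{c_1,\theta_1}$ and $P_{c_2,\theta_2}$ are equivalent on $T$ if and only if $c_1=c_2$ and neither $\theta_1$ nor $\theta_2$ belongs to $V(T)$. Otherwise they are orthogonal. If $d=1$, then $V(T)$ is empty.

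Covariograms with the same range and different variances give orthogonal measures, as in Zhang (2004). Hence the ratio rule holds on $T$ exactly when $V(T)$ is empty.

A rough count suggests the critical dimension. Two cells of side $\delta$ that lie one range apart contribute information of order $\delta^2$. A set of dimension $s$ has about $\delta^{-(2s-1)}$ such pairs at a typical distance. The two factors balance at $s=3/2$. The next theorem shows that no arrangement of a set of that size hides every range.

**Theorem 2.** Let $d=2$ or 3, and let $\bar T$ be the closure of $T$. If $\bar T$ has positive $3/2$-dimensional Hausdorff measure, then $V(T)$ is not empty. If $\dim_H\bar T>(d+1)/2$, then $V(T)$ has positive Lebesgue measure.

Smaller sets can reveal a range if they realize that distance unusually often. To describe how many such ranges there can be, put

$$s_2=\frac54,\quad t_2(s)=\frac{4s-5}{2s-2},\qquad s_3=1,\quad t_3(s)=2s-2.\tag{2}$$

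Each $t_d$ increases from 0 to 1 as $s$ goes from $s_d$ to $3/2$.

**Theorem 3.** Let $d=2$ or 3.

(a) If $T$ has upper box dimension $s<s_d$, then $V(T)$ is empty.

(b) If $T$ has upper box dimension $s\in[s_d,3/2]$, then $\dim_HV(T)\le t_d(s)$.

(c) For every $s\in[s_d,3/2]$, there is a bounded countable $T$ of upper box dimension $s$ for which $V(T)$ is not empty and $\dim_HV(T)=t_d(s)$.

(d) Let $d=2$. If there are $s<3/2$ and $C$ such that $N(T\cap B,\delta)\le C(r/\delta)^s$ for all $0<\delta\le r$ and all balls $B$ of radius $r$, then $V(T)$ is empty.

An Ahlfors regular set of dimension $s$ satisfies the covering bound in (d) with exponent $s$, and it has positive $s$-dimensional Hausdorff measure. Theorems 2 and 3 therefore give the following.

**Corollary 1.** If the closure of $T\subset\mathbb R^2$ is Ahlfors regular of dimension $s$, then the ratio rule holds for the spherical covariogram on $T$ if and only if $s<3/2$.

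The critical dimension can be examined more closely for parallel transects. Let $T=[0,L]\times Y$, where $Y\subset\mathbb R$ is the nonempty set of transect positions, and define

$$I(r)=\int_r^1N(Y,u)^2\,du.\tag{3}$$

**Theorem 4.** Let $T=[0,L]\times Y$, and let $\Theta$ be a compact interval of positive length contained in $(\operatorname{diam}Y,L)$.

(a) For fixed $c$, the measures $P_{c,\theta}$, $\theta\in\Theta$, are all equivalent on $T$ if $I(0)<\infty$, and pairwise orthogonal on $T$ if $I(0)=\infty$.

(b) If $I(r)/\log(1/r)\to0$ as $r\to0$, then no sequence of estimators based on the process on $T$ is weakly consistent for $\theta$ throughout $\Theta$, even when $c$ is known.

(c) If $\limsup_{r\to0}I(r)/\log(1/r)=\infty$ and $c$ lies in a known compact subset of $(0,\infty)$, then there are estimators, based on finite subsets of $T$, that are weakly consistent for $\theta$ throughout $\Theta$.

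## 4. EXAMPLES

*Example 1.* A finite union of rectifiable curves in the plane has box dimension 1, so the ratio rule holds on it. By Corollary 1, the rule also holds on the Koch curve, of dimension $\log4/\log3\approx1.26$. It fails on the Sierpiński triangle, of dimension $\log3/\log2\approx1.58$, where the visible ranges have positive Lebesgue measure. In $\mathbb R^3$ it fails on every piece of smooth surface.

*Example 2.* Place transects of length $L$ at the positions

$$y_n=\frac{1}{n(\log n)^\gamma},\qquad n\ge n_0,$$

where $n_0$ is large enough that $\Theta\subset(\operatorname{diam}Y,L)$. The gaps are of order $n^{-2}(\log n)^{-\gamma}$, so $N(Y,r)^2$ is of order $r^{-1}\{\log(1/r)\}^{-\gamma}$. The sampling set has box dimension $3/2$ for every $\gamma$. Theorem 4 gives the following conclusions for fixed $c$.

| Positions | Measures $P_{c,\theta}$, $\theta\in\Theta$ | Consistent estimator of $\theta$ |
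|---|---|---|
| $\gamma>1$ | Equivalent | Does not exist |
| $0<\gamma\le1$ | Pairwise orthogonal | Does not exist |
| $\gamma<0$ | Pairwise orthogonal | Exists |

Thus on the transects $y_n=1/(n\log n)$, any two ranges in $\Theta$ that are named in advance can be told apart with probability 1, yet the range cannot be estimated consistently.

## 5. SUMMARY AND DISCUSSION

For the exponential covariogram in $d\le3$, equivalence does not depend on the geometry of the sampling set. For the spherical covariogram, it depends on how often the set realizes the range as a distance. In both two and three dimensions, almost every range is invisible on a set of upper box dimension below $3/2$, and some range is visible on a set of positive $3/2$-dimensional measure.

All results assume mean 0 and no measurement error. Equivalence and nonexistence of consistent estimators persist when the process is observed through a known noise mechanism, by the argument of Zhang (2004, thm. 1). No claim is made that orthogonality persists.

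Three questions remain. First, in $\mathbb R^3$ with $3/2<\dim_H\bar T\le2$, Theorem 2 shows only that $V(T)$ is not empty. Visible ranges are distances in $\bar T$, by Lemma 2 below. Positive measure in this case would therefore strengthen the three-dimensional Falconer conjecture, recently proved by OpenAI (2026). Second, the threshold for Ahlfors regular sets in $\mathbb R^3$ is located here only within $[1,3/2]$. Third, Theorem 4 gives orthogonality for $\gamma=0$ in Example 2 but does not decide estimability.

## APPENDIX: PROOFS

I write $a\lesssim b$ when $a\le Cb$ with $C$ independent of the scale under consideration. Let $h=|x-y|$ and $\delta_k=2^{-k}$, and write $\delta$ for $\delta_k$ when $k$ is clear. The set $A^{(r)}$ is the $r$-neighborhood of $A$, and $|A|$ is its Lebesgue measure.

### Preliminary Lemmas

I use the Feldman–Hájek theorem in the following form (Parzen 1963; Ibragimov and Rozanov 1978, chap. III). Mean-0 Gaussian measures with covariance functions $C_1$ and $C_2$ are either equivalent or orthogonal. They are equivalent if and only if $C_2-C_1$ belongs to the tensor square of the reproducing kernel Hilbert space of $C_1$, and $-1$ is not an eigenvalue of the Hilbert–Schmidt operator that it defines.

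The spectral density $f_*$ of $K_*$ is proportional to $(1+|\xi|^2)^{-(d+1)/2}$. Its reproducing kernel space is therefore the Sobolev space $H=H^{(d+1)/2}(\mathbb R^d)$. Let $\mathcal H=H\otimes H$. This space consists of continuous functions, contains $H^{d+1}(\mathbb R^{2d})$, and admits smooth compactly supported functions as bounded multipliers.

Let $\mathcal H_T$ be the space of restrictions to $T\times T$, with the quotient norm $\|\cdot\|_T$, taken to be infinite outside $\mathcal H_T$. For finite $D$, $\|F\|_D$ is the Frobenius norm of the matrix $K_*^{-1/2}FK_*^{-1/2}$ on $D$. In general, $\|F\|_T$ is the supremum of $\|F\|_D$ over finite $D\subset T$.

The function $K_\theta(h)$ is proportional to the volume of the intersection of two balls of diameter $\theta$ in $\mathbb R^3$ with centers $h$ apart. Its spectral density in $\mathbb R^3$ is thus $O((1+|\xi|)^{-4})$. Integrating out coordinates shows that its spectral density $f_\theta$ in $\mathbb R^d$ satisfies

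$$f_\theta\le Cf_*,\tag{A.1}$$

locally uniformly in $\theta$. Also, $f_\theta>0$ almost everywhere, because $f_\theta$ is analytic.

Fix a smooth $\varphi$ that is 0 on $[0,1/3]$ and 1 on $[1/2,\infty)$, and put $g_\theta(x,y)=(\theta-h)_+^2\varphi(h/\theta)$.

**Lemma 1.** (a) Let $K$ be a covariance function with $K_*/2\le K\le2K_*$ in the positive definite order. Its mean-0 Gaussian measure is equivalent to $P_{1,\theta}$ on $T$ if and only if $K_\theta-K\in\mathcal H_T$.

(b) $\theta\notin V(T)$ if and only if $g_\theta\in\mathcal H_T$.

(c) Let $c,c',\theta,\theta'$ vary in a compact subset of $(0,\infty)$, with $|\theta-\theta'|\ge\eta>0$. There is a constant $C$ such that, for all these values and all $D\subset T$,

$$\|g_\theta\|_D\le C\,(1+\|cK_\theta-c'K_{\theta'}\|_D).$$

*Proof.* (a) The kernels $K$ and $K_*$ define equivalent norms. An eigenvalue $-1$ would give a nonzero $u\in L^2(f_*)$ with $\int|u|^2f_\theta=0$, which is impossible.

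(b) By (1), $K_\theta-K_*=a_\theta g_\theta+R_\theta$, where $a_\theta$ can be chosen smooth and positive on $\mathbb R^{2d}$, and $R_\theta=\{1-\varphi(h/\theta)\}K_\theta-K_*$. The function $R_\theta$ is smooth off the diagonal. Near the diagonal it has the form $u(h^2)+h^3v(h^2)$ with $u,v$ smooth. Its derivatives of order at most $d+1$ are $O(1+h^{2-d})$, which is locally square integrable for $d\le3$. Hence $R_\theta\in\mathcal H_T$, and (a) applies.

(c) Let $\zeta(h)$ be a smooth cutoff that equals 1 near $\theta$ and is supported in $|h-\theta|<\min(\eta,\theta)/2$. Then

$$ca_\theta g_\theta=\zeta\,(cK_\theta-c'K_{\theta'})+c'\zeta K_{\theta'}+c(1-\zeta)a_\theta g_\theta .$$

The last two terms are smooth. These terms and the multipliers $\zeta$ and $1/a_\theta$ have derivatives bounded uniformly in the parameters on bounded sets. ∎

By (b), $V(T)=V(\bar T)$, and $V(T)$ grows with $T$. It is a Borel set, because $\theta\mapsto\|g_\theta\|_T$ is lower semicontinuous.

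For a sufficient condition for invisibility, define

$$W(A,\theta,\delta)=\big|\{(x,y)\in A\times A:\ |h-\theta|\le\delta\}\big|,\qquad w_k(\theta)=\delta_k^{2-2d}\,W(T^{(\delta_k)},\theta,\delta_k).$$

**Lemma 2.** If $\sum_{k\ge1}w_k(\theta)<\infty$, then $\theta\notin V(T)$.

*Proof.* Choose a smooth $\psi$ supported in $[1/4,1]$ with $\sum_{k\in\mathbb Z}\psi(u/\delta_k)=1$ for $u>0$. Choose smooth $\chi_k$ that equal 1 on $T$, vanish outside $T^{(\delta_k)}$, and have $j$th derivatives $O(\delta_k^{-j})$. For $\delta_k\le\theta/2$, put

$$G_{\theta,k}(x,y)=\chi_k(x)\chi_k(y)K_\theta(h)\,\psi\{(\theta-h)/\delta_k\}.$$

The $j$th derivatives of this function are $O(\delta_k^{2-j})$, and it vanishes outside a set of measure $\delta_k^{2d-2}w_k$. By interpolation between integer orders,

$$\|G_{\theta,k}\|_{H^r(\mathbb R^{2d})}\lesssim\delta_k^{d+1-r}w_k^{1/2},\qquad 0\le r\le d+2.\tag{A.2}$$

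The Cauchy–Schwarz inequality for Fourier transforms gives

$$|\langle F,G\rangle_{\mathcal H}|\lesssim\|F\|_{H^{d+2}}\|G\|_{H^d}.\tag{A.3}$$

Hence $|\langle G_{\theta,k},G_{\theta,k'}\rangle_{\mathcal H}|\lesssim2^{-|k-k'|}(w_kw_{k'})^{1/2}$, and so

$$\Big\|\sum_{k=l}^nG_{\theta,k}\Big\|_{\mathcal H}^2\lesssim\sum_{k=l}^nw_k.\tag{A.4}$$

On $T\times T$ the factors $\chi_k$ equal 1, so subtracting $\sum_{k\ge l}G_{\theta,k}$ removes the singularity of $K_\theta$ at $h=\theta$. The argument used for $R_\theta$ then gives

$$K_\theta-K_*-\sum_{k\ge l}G_{\theta,k}\in\mathcal H_T.\tag{A.5}$$

Statements (A.2)–(A.5) hold for every $T$. If $\sum w_k<\infty$, then the series converges in $\mathcal H$ by (A.4), and Lemma 1(a) completes the proof. ∎

For a necessary condition, let $\delta=\delta_k$. For $z\in\delta\mathbb Z^d$, let $Q_z=z+[0,\delta)^d$, and let $B_z$ be the open ball of radius $8\delta$ about $z$. A *contrast at $z$* is a finitely supported signed measure on $T\cap B_z$ that has total variation at most 1 and annihilates affine functions.

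Call $(z,z')$ a *$\theta$-pair* if $\big||z-z'|-\theta\big|\le3\delta$. If $x\in Q_z$, $y\in Q_{z'}$, and $|h-\theta|\le(3-\sqrt d)\delta$, then $(z,z')$ is a $\theta$-pair. Define

$$e(z,z';\theta)=\sup_{\lambda,\lambda'}\Big|\iint(\theta-h)_+^2\,d\lambda(x)\,d\lambda'(y)\Big|,\qquad S_k(\theta)=\delta^{-2}\sum_{\theta\text{-pairs}}e(z,z';\theta)^2,$$

where $\lambda$ and $\lambda'$ range over the contrasts at $z$ and $z'$.

**Lemma 3.** Let $d=2$ or 3. If $\theta\notin V(T)$, then $S_k(\theta)\to0$. If $d=2$, then

$$\sum_{k:\ \delta_k\le\theta/40}S_k(\theta)\le C\|g_\theta\|_T^2\tag{A.6}$$

with an absolute constant $C$. This bound also holds for finite $T$.

*Proof.* Let $F\in\mathcal H$ agree with $g_\theta$ on $T\times T$. For $\delta\le\theta/40$, we have $g_\theta=(\theta-h)_+^2$ on $B_z\times B_{z'}$ for every $\theta$-pair.

Let $d=3$. The Sobolev and Poincaré inequalities, rescaled to $B_z$, give $|\int f\,d\lambda|^2\lesssim\delta\int_{B_z}|\nabla^2f|^2$ for each contrast. Applying this in both variables gives

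$$e(z,z';\theta)^2\lesssim\delta^2\int_{B_z\times B_{z'}}|\nabla_x^2\nabla_y^2F|^2.$$

The sets $B_z\times B_{z'}$ have bounded overlap and lie in $\{|h-\theta|\le19\delta\}$. These shells decrease to a null set, and the integrand is integrable. Thus $S_k(\theta)\to0$.

Let $d=2$. The same inequalities for $H^{5/4}$ give

$$\Big|\int f\,d\lambda\Big|^2\lesssim\delta^{1/2}\iint_{B_z\times B_z}\frac{|\nabla f(x)-\nabla f(x')|^2}{|x-x'|^{5/2}}\,dx\,dx'.$$

Put $M=\nabla_x\nabla_yF$ and $U=M(x,y)-M(x',y)-M(x,y')+M(x',y')$. Write $a=|x-x'|$ and $b=|y-y'|$. Applying the last bound in both variables and summing over pairs gives

$$S_k(\theta)\lesssim\delta_k^{-1}\int_{a,b\le16\delta_k}\frac{|U|^2}{(ab)^{5/2}}\,dx\,dx'\,dy\,dy'.$$

The sum of $\delta_k^{-1}$ over the $k$ with $16\delta_k\ge\max(a,b)$ is $O((ab)^{-1/2})$. Therefore $\sum_kS_k\lesssim\int|U|^2(ab)^{-3}$. By Plancherel's theorem, the last integral is a constant times $\int|\xi|^3|\xi'|^3|\hat F(\xi,\xi')|^2$, which is $O(\|F\|_{\mathcal H}^2)$. Minimizing over $F$ proves (A.6). ∎

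**Lemma 4.** Let $\delta=\delta_k\le\theta/40$. If $T$ contains $A^{(10\delta)}\cap(\delta/1000)\mathbb Z^d$, then $S_k(\theta)\ge2^{-10}\delta^{2-2d}W(A,\theta,\delta)$.

*Proof.* There are at least $\delta^{-2d}W(A,\theta,\delta)$ $\theta$-pairs for which $Q_z$ and $Q_{z'}$ both meet $A$. For such a pair, let $v$ be the unit vector from $z$ toward $z'$. Put weights $(1,-2,1)/4$ at the points $z-\delta v$, $z$, $z+\delta v$, and the same weights at their translates by $(\theta+\delta)v$. Only the closest two atoms are less than $\theta$ apart, so the double integral equals $\delta^2/16$.

Now spread each atom over the corners of its cell in $(\delta/1000)\mathbb Z^d$, preserving its mass and barycenter. This produces contrasts at $z$ and $z'$. Each distance changes by at most $2\sqrt3\,\delta/1000$, and the integrand has Lipschitz constant $4\delta$ for $h\ge\theta-2\delta$. Hence $e(z,z';\theta)\ge\delta^2/32$. ∎

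### Proof of Theorem 1

If the two measures are equivalent, then the Feldman–Hájek theorem and (A.1) give $c_1K_{\theta_1}-c_2K_{\theta_2}\in\mathcal H_T$. By Lemma 1, neither range is visible.

When neither range is visible, $P_{c_i,\theta_i}$ is equivalent on $T$ to the Gaussian measure with covariogram $c_iK_*$. By the ratio rule for exponential covariograms (Zhang 2004, thm. 2), these two measures are equivalent exactly when $c_1=c_2$.

For $d=1$, we have $w_k(\theta)\lesssim\delta_k$, and Lemma 2 applies. ∎

### Proof of Theorem 2

We may assume that $T$ is compact. By Frostman's lemma, it carries a probability measure $\mu$ that gives mass $O(r^{3/2})$ to balls of radius $r$. Lines are then $\mu$-null. If $d=3$ and some plane has positive mass, restrict to that plane and use the case $d=2$. We may thus assume that all hyperplanes are $\mu$-null. By compactness, the supremum $m(r)$ of the masses of $r$-neighborhoods of hyperplanes tends to 0 with $r$.

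Let $\nu$ be the law of $|x-y|$ under $\mu\times\mu$. I show that $\nu(V(T))>0$.

*Step 1: Scales at which $\mu$ spreads out.* Fix an integer $\ell\ge20$. Let $Q_k(x)$ be the dyadic cube of side $\delta_k$ containing $x$, and put

$$Z_k(x)=\log_2\frac{\mu(Q_k(x))}{\mu(Q_{k+\ell}(x))},\qquad F_k=\{Z_k\ge\ell\}.$$

A cube has at most $2^{3\ell}$ subcubes $\ell$ levels below it, so $\mu(Z_k>3\ell+u)\le2^{-u}$. Consequently,

$$\int Z_k\,d\mu\le\ell+2\ell\mu(F_k)+2.$$

On the other hand, telescoping and the Frostman bound give $\sum_{j<n}\int Z_{j\ell}\,d\mu\ge3n\ell/2-O(1)$. Hence $\limsup_k\mu(F_k)\ge(\ell/2-2)/(2\ell)\ge1/5$. From now on, consider only the infinitely many $k$ with $\mu(F_k)\ge1/6$.

*Step 2: Separated distances.* Choose two cubes $Q_z$ and $Q_{z'}$ of side $\delta=\delta_k$ independently, with probabilities given by $\mu$. Draw $x_1,\dots,x_5$ independently from $\mu$ conditioned on $Q_z$, and $y_1,\dots,y_5$ likewise from $Q_{z'}$. Each $(x_i,y_j)$ has law $\mu\times\mu$. By Jensen's inequality, all ten points lie in $F_k$ with probability at least $6^{-10}$.

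Let $\eta>0$. I claim that, for $(i,j)\ne(i',j')$, the probability that all ten points lie in $F_k$ and that $|x_i-y_j|$ is within $\eta\delta$ of $|x_{i'}-y_{j'}|$ is at most

$$\{27\cdot2^{-\ell}+m(2^{\ell+1}\eta\operatorname{diam}T)\}^{1/2}.\tag{A.7}$$

By symmetry, assume that $i\ne i'$. Condition on everything except $x_i$, and let $x,x'$ be two conditionally independent copies of $x_i$. By the Cauchy–Schwarz inequality, the square of the probability in question is at most

$$\Pr\big(x,x'\in F_k,\ \big||x-y_j|-|x'-y_j|\big|\le2\eta\delta\big).$$

The part of this event with $|x-x'|\le2^{-\ell}\delta$ has probability at most $27\cdot2^{-\ell}$, by the definition of $F_k$. On the remaining part, $y_j$ lies within $2^{\ell+1}\eta\operatorname{diam}T$ of the hyperplane bisecting $x$ and $x'$. Because $y_j$ has law $\mu$ and is independent of $(x,x')$, (A.7) follows.

Choose $\ell$ large and then $\eta$ small. With probability at least $6^{-10}/2$, the 25 distances $|x_i-y_j|$ are then pairwise more than $\eta\delta$ apart.

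*Step 3: Some distance is detected by contrasts.* Suppose that this separation occurs. Five points in $\mathbb R^d$ are affinely dependent, so the $x_i$ and the $y_j$ support contrasts $\lambda$ and $\lambda'$ of total variation 1. Order the distances as $r_1<\dots<r_{25}$, and note that $r_{25}-r_1\le4\delta$. Then

$$\Phi(\theta):=\iint(\theta-h)_+^2\,d\lambda\,d\lambda'=\sum_{j=1}^{25}v_j(\theta-r_j)_+^2,\qquad\sum_j|v_j|=1,\quad\sum_jv_j=0.$$

If $|\Phi(r_j)|\le2\varepsilon\delta^2$ for all $j$, then evaluation at $r_{j+1}$ gives

$$\eta^2|v_j|\le2\varepsilon+16\sum_{i<j}|v_i|,\qquad j\le24.$$

Also $|v_{25}|\le\sum_{i<25}|v_i|$. For a sufficiently small $\varepsilon=\varepsilon(\eta)\in(0,1)$, these inequalities contradict $\sum_j|v_j|=1$.

Call a pair $(x,y)\in Q_z\times Q_{z'}$ *good* if $e(z,z';|x-y|)\ge2\varepsilon\delta^2$. On the separation event, at least one of the 25 pairs is good. Hence the good pairs have $\mu\times\mu$ measure at least $p=6^{-10}/50$.

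*Step 4: Many cubes detect the same distance.* The function $e(z,z';\cdot)$ has Lipschitz constant at most $40\delta$ on the interval where $(z,z')$ is a $\theta$-pair. Thus if $(x,y)$ is good and $\theta$ is within $\varepsilon\delta/40$ of $|x-y|$, then $(z,z')$ is a $\theta$-pair with $e(z,z';\theta)\ge\varepsilon\delta^2$.

Partition $[0,\operatorname{diam}T]$ into intervals with lengths between $\varepsilon\delta/80$ and $\varepsilon\delta/40$. Retain an interval $J$ if the good pairs with distance in $J$ have measure at least $p|J|/(2\operatorname{diam}T)$. The union $U_k$ of the retained intervals has $\nu(U_k)\ge p/2$.

Each pair of cubes has $\mu\times\mu$ measure $O(\delta^3)$. For $\theta\in U_k$, the number of $\theta$-pairs with $e\ge\varepsilon\delta^2$ is therefore at least a constant times $\delta^{-2}$. It follows that $S_k(\theta)$ is bounded below on $U_k$ by a positive constant independent of $k$. By Lemma 3, every $\theta>0$ that lies in infinitely many $U_k$ is visible. Since $\nu(\{0\})=0$, we obtain $\nu(V(T))\ge p/2$.

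Finally, if $\dim_HT>(d+1)/2$, choose $\mu$ with a Frostman exponent above $(d+1)/2$. Hyperplanes are then $\mu$-null, and the distance measure $\nu$ of such a $\mu$ is absolutely continuous (Falconer 1985; Mattila 2015, chap. 4). Hence $|V(T)|>0$. ∎

### Proof of Theorem 3

The Fourier estimates below follow Falconer (1985). The pair count in (d) is essentially that of Oberlin and Oberlin (2015, thm. 1.2). The sets in (c) adapt Falconer's lattice construction and the train track examples of Katz and Tao (2001).

*Parts (a) and (b).* Let $\omega$ be a probability measure with compact support in $(0,\infty)$ such that $\omega(J)\lesssim|J|^\tau$ for intervals $J$, where $0\le\tau\le1$. Put $A=T^{(\delta)}$, so that $|A|\le\delta^{d-s-o(1)}$.

If $d=3$, Fubini's theorem gives

$$\int w_k\,d\omega\lesssim\delta^{\tau-4}|A|^2\le\delta^{2+\tau-2s-o(1)}.$$

This is summable in $k$ when $\tau>2s-2$.

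If $d=2$, let $\kappa$ be the average of arc length on circles about the origin of radius $\theta+u$, where $\theta$ has law $\omega$ and $u$ is independent and uniform on $[-\delta,\delta]$. Then

$$\int w_k\,d\omega=2\delta^{-1}\langle1_A,\kappa*1_A\rangle.\tag{A.8}$$

We have $|\hat\kappa(\xi)|\lesssim(1+|\xi|)^{-1/2}$, and $\kappa$ gives mass $O(r^{1+\tau})$ to balls of radius $r$. Split $\kappa$ by a smooth frequency cutoff at $|\xi|=R$. The low-frequency part is a function bounded by $O(R^{1-\tau})$, and the remainder has Fourier transform $O(R^{-1/2})$. Taking $R=|A|^{-2/(3-2\tau)}$ gives

$$\langle1_A,\kappa*1_A\rangle\lesssim R^{1-\tau}|A|^2+R^{-1/2}|A|\lesssim|A|^{(4-2\tau)/(3-2\tau)}.$$

Thus (A.8) is summable when $(2-s)(4-2\tau)>3-2\tau$, that is, when $(2s-2)\tau>4s-5$.

In either dimension, summability and Lemma 2 imply $\omega(V(T))=0$. Taking $\tau=0$ and $\omega$ a point mass proves (a). If $\dim_HV(T)>t_d(s)$, Frostman's lemma supplies such an $\omega$ on $V(T)$ with $\tau>t_d(s)$, a contradiction. This proves (b).

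*Part (c).* Let $t=t_d(s)$. For each small $\delta=\delta_k$, I define a set $A_k$ and a set of ranges $U_k$ such that

$$W(A_k,\theta,\delta)\ge\delta^{2d-2}\quad\text{for all }\theta\in U_k.\tag{A.9}$$

Put $T_k=A_k^{(10\delta)}\cap(\delta/1000)\mathbb Z^d$ and $T=\bigcup_kT_k$.

For $d=2$, we have $s=(5-2t)/(4-2t)$. Let $\rho=\delta^{1/(2-t)}\ge\delta$ and $q=\lceil\rho^{-t}\rceil$, and set

$$A_k=\{x\in[0,4]\times[0,\sqrt\rho]:\operatorname{dist}(x_1,\mathbb Z/q)\le5\rho\},\qquad U_k=\{\theta\in[1,2]:\operatorname{dist}(\theta,\mathbb Z/q)\le\rho\}.$$

The $x_1\in[0,1]$ within $\rho$ of $\mathbb Z/q$ form a set of length at least $\rho^{1-t}$. Take such an $x_1$, any $x_2,y_2\in[0,\sqrt\rho]$, and $\theta\in U_k$. The $y_1>x_1$ with $|h-\theta|\le\delta$ fill an interval of length at least $2\delta$ within $3\rho$ of $x_1+\theta$, so $y\in A_k$. Hence $W\ge2\rho^{2-t}\delta=2\delta^2$, which gives (A.9).

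The set $T_k$ lies in $O(q)$ rectangles with sides $O(\rho)$ and $O(\sqrt\rho)$. Because $\rho^{3/2-t}=\delta^{2-s}$, its cardinality is of exact order $\delta^{-s}$. For $\delta\le r\le\rho$, we have $N(T_k,r)\lesssim\delta^{2-s}r^{-2}\le r^{-s}$. For $\rho\le r\le\sqrt\rho$,

$$N(T_k,r)\lesssim\min(q,1/r)\sqrt\rho/r\le q^{2-s}\sqrt\rho\;r^{-s}\lesssim r^{-s}.$$

The last step uses $t(2-s)\le1/2$, which reduces to $(1-t)^2\ge0$.

For $d=3$, we have $s=1+t/2$. Let $\rho=\delta$ and $q=\lceil\delta^{-t/2}\rceil$. Let $\Pi$ consist of the points $j/q$, $0\le j\le3q$, and $-j'/q^2$, $0\le j'<q$. Set

$$A_k=\{x_1:\operatorname{dist}(x_1,\Pi)\le7\delta\}\times[0,\sqrt\delta]^2,\qquad U_k=\{\theta\in[1,2]:\operatorname{dist}(\theta,\mathbb Z/q^2)\le\delta\}.$$

Each $\theta\in U_k$ is within $\delta$ of some $j/q+j'/q^2$. Take $x_1$ within $\delta$ of $-j'/q^2$, and choose the four transverse coordinates freely in $[0,\sqrt\delta]$. The $y_1>x_1$ with $|h-\theta|\le\delta$ fill an interval of length at least $2\delta$ within $7\delta$ of $j/q$. Hence $W\ge4\delta^4$, which gives (A.9). Here $T_k$ has cardinality of exact order $q/\delta$, hence of order $\delta^{-s}$. Also $N(T_k,r)\lesssim q\delta/r^2\lesssim r^{-s}$ for $\delta\le r\le\sqrt\delta$.

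In both dimensions, the sets $T_k$ with $\sqrt\rho\le r$ lie within $O(r)$ of one fixed segment. There are $O(\log(1/r))$ other indices $k$, and each has $N(T_k,r)\lesssim r^{-s}$. Thus $N(T,r)\lesssim r^{-s}\log(1/r)$. Together with the cardinality and spacing of $T_k$, this shows that $T$ has upper box dimension $s$.

By (A.9) and Lemmas 3 and 4, every $\theta$ in infinitely many $U_k$ is visible. In particular, $1\in V(T)$, and $[1,2]\subset V(T)$ if $t=1$. For $0<t<1$, use the following standard fact (Falconer 2003, ex. 4.7). If the integers $n_i$ increase sufficiently rapidly, then the set of $\theta\in[1,2]$ with $\operatorname{dist}(\theta,\mathbb Z/n_i)\le n_i^{-1/t}$ for all $i$ has Hausdorff dimension $t$. Apply this along a sparse subsequence, with $n_i=q$ for $d=2$ and $n_i=q^2$ for $d=3$. It gives $\dim_HV(T)\ge t$, and (b) gives equality.

*Part (d).* Take $\omega$ to be a point mass in (A.8). By assumption, $|A\cap B|\lesssim\delta^{2-s}r^s$ for balls $B$ of radius $r\ge\delta$. For $1\le R\le1/\delta$, convolve $1_A$ with the uniform density on a ball of radius $1/R$. The result has integral $|A|$ and supremum $O((\delta R)^{2-s})$. Plancherel's theorem then gives $\int_{|\xi|\le R}|\hat1_A|^2\lesssim\delta^{4-2s}R^{2-s}$. Summing over dyadic $R$,

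$$\langle1_A,\kappa*1_A\rangle\lesssim\sum_{1\le R\le1/\delta}\delta^{4-2s}R^{3/2-s}+\delta^{1/2}|A|\lesssim\delta^{5/2-s}.$$

Thus $w_k\lesssim\delta_k^{3/2-s}$, and Lemma 2 applies. ∎

### Proof of Theorem 4

Put $N_k=N(Y,\delta_k)$ and $\epsilon_k=\delta_kN_k^2$. Since $N_k\le N_{k+1}\le2N_k$, the quantities $I(\delta_n)$ and $\sum_{k=1}^n\epsilon_k$ are of the same order. The estimates below hold for $k\ge k_0$, uniformly in $\theta\in\Theta$.

*Part (a).* We have $|Y^{(\delta)}|\le3\delta N_k$. Because $\min\Theta>\operatorname{diam}Y$, circles of radius near $\theta$ centered in $T^{(\delta)}$ cross the horizontal lines at heights in $Y^{(\delta)}$ at angles bounded away from 0. Therefore

$$\sup_{x\in T^{(\delta)}}\big|\{y\in T^{(\delta)}:|h-\theta|\le\delta\}\big|\lesssim\delta^2N_k,\qquad w_k(\theta)\lesssim\epsilon_k.\tag{A.10}$$

If $I(0)<\infty$, then Lemma 2 and Theorem 1 give equivalence.

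For the converse, let $Y_n$ be a maximal $\delta_n$-separated subset of $Y$, and put

$$D_n=\big([0,L]\cap(\delta_n/2)\mathbb Z\big)\times Y_n.$$

Let $k\le n$ and $\delta=\delta_k$. For $u,u'\in Y_n$, the number $b=\{\theta^2-(u-u')^2\}^{1/2}$ is bounded away from 0. For each $a\in\delta\mathbb Z\cap[\delta,L-\theta-3\delta]$, choose $a'\in(\delta/2)\mathbb Z$ with $b+\delta\le a'-a\le b+3\delta/2$. The cubes containing $(a,u)$ and $(a',u')$ form a $\theta$-pair.

Center horizontal contrasts at these two points, with step $\delta$ and weights $(1,-2,1)/4$. They are supported in $D_n$. Only the closest two atoms are less than $\theta$ apart, and their distance falls short of $\theta$ by at least a constant times $\delta$. Hence $e\gtrsim\delta^2$. The set $Y_n$ meets at least $N_k/3$ dyadic intervals of length $\delta$, so we obtain $\gtrsim\delta^{-1}N_k^2$ distinct $\theta$-pairs. By (A.6),

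$$\|g_\theta\|_{D_n}^2\gtrsim\sum_{k=k_0}^n\epsilon_k.\tag{A.11}$$

If $I(0)=\infty$, then $\Theta\subset V(T)$, and Theorem 1 gives orthogonality.

*Part (b).* By scaling, take $c=1$. The proof uses the second moment method for mixtures (see Ingster and Suslina 2003), in a form resembling the $L^2$ theory of multiplicative chaos (Kahane 1985). The hypothesis says that $\sum_{k\le n}\epsilon_k=o(n)$, and so $\epsilon_k=o(k)$.

*Step 1: An equivalent family.* Regard $G_{\theta,k}$ as a self-adjoint Hilbert–Schmidt operator on $H$. Up to a constant, its operator norm is the norm of the integral operator from $H^{-3/2}$ to $H^{3/2}$ with the same kernel. By Schur's test and (A.10), this integral operator has norm $O(\delta^4N_k)$ on $L^2$, and norm $O(N_k)$ from $H^{-2}$ to $H^2$. Interpolation gives

$$\|G_{\theta,k}\|_{\rm op}\lesssim\delta_kN_k=(\delta_k\epsilon_k)^{1/2}.$$

The Hilbert–Schmidt norm is $O(\epsilon_k^{1/2})$ by (A.2). Hence the Schatten 4-norm satisfies $\|G_{\theta,k}\|_4\lesssim\delta_k^{1/4}\epsilon_k^{1/2}$, which is summable.

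Put $G_\theta^{l,n}=\sum_{k=l}^nG_{\theta,k}$ for $l\le n\le\infty$. Then $\|G_\theta^{l,n}\|_4\to0$ as $l\to\infty$, uniformly in $n$ and $\theta$. Take $l$ large enough that these norms are at most $1/2$. Then $K_*+G_\theta^{l,n}$ is a covariance function between $K_*/2$ and $3K_*/2$. Let $Q_\theta^{l,n}$ be its mean-0 Gaussian measure. By (A.5) and Lemma 1(a),

$$Q_\theta^{l,\infty}\text{ is equivalent to }P_{1,\theta}\text{ on }T.\tag{A.12}$$

*Step 2: Different ranges give weakly correlated perturbations.* For $\theta\ne\theta'$, let $j$ be the least positive integer with $\delta_j\le|\theta-\theta'|/2$. I claim that there is a sequence $b_j=o(j)$, independent of $l$, such that

$$\sup_{l\le n<\infty}|\langle G_\theta^{l,n},G_{\theta'}^{l,n}\rangle_{\mathcal H}|\le b_j,\tag{A.13}$$

and that the left side tends to 0 as $l\to\infty$ for fixed $\theta\neq\theta'$.

Split each sum into a head, with $k\le j$, and a tail, with $k>j$. By (A.4), the inner product of the heads is $o(j)$. By (A.2), a head has $H^4$ norm $\delta_j^{-1}o(\sqrt j)$, and a tail has $H^r$ norm $\delta_j^{3-r}o(\sqrt j)$ for $0\le r\le2$. By (A.3), the inner product of a head and a tail is $o(j)$.

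Let $F$ and $F'$ be the two tails. Their inner product is proportional to $\int F\cdot(\Lambda\otimes\Lambda)F'$, where $\Lambda=(1-\Delta)^{3/2}$ on $\mathbb R^2$. Away from the origin, the convolution kernel of $\Lambda$ is a function bounded by $C|x|^{-5}$. Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_1$ has the part of the kernel on $|x|>\delta_j/4$. The operator $\Lambda_1$ has norm $O(\delta_j^{-3})$ on $L^2$.

The values of $h$ on the supports of $F$ and $F'$ differ by at least $\delta_j$, so $\Lambda_0\otimes\Lambda_0$ contributes nothing. What remains is $\Lambda_1\otimes\Lambda+\Lambda\otimes\Lambda_1-\Lambda_1\otimes\Lambda_1$. Thus

$$|\langle F,F'\rangle_{\mathcal H}|\lesssim\delta_j^{-3}\|F\|_{H^{3/2}}\|F'\|_{H^{3/2}}+\delta_j^{-6}\|F\|_{L^2}\|F'\|_{L^2}=o(j).$$

This proves (A.13). For $l>j$ there are no heads, and the norms in the last display tend to 0 as $l\to\infty$, uniformly in $n$. The claim follows.

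*Step 3: Mixtures cannot be separated.* Let $G$ and $G'$ be self-adjoint Hilbert–Schmidt operators of operator norm at most $1/2$. Let $\mathcal L_G$ be the density, with respect to $P_*$, of the Gaussian measure with covariance $K_*+G$. Then

$$E_*(\mathcal L_G\mathcal L_{G'})=\det(\mathrm{Id}-GG')^{-1/2}\le\exp\{\tfrac12\langle G,G'\rangle_{\mathcal H}+\|G\|_4^2\|G'\|_4^2\}.\tag{A.14}$$

In finite dimensions the equality is a Gaussian integral, and it extends by $L^2$ martingale convergence. The inequality follows from the series for the logarithm, because $|\operatorname{tr}(GG')^i|\le4^{2-i}\|G\|_4^2\|G'\|_4^2$ for $i\ge2$.

For an interval $J\subset\Theta$, put $M_J^{l,n}=|J|^{-1}\int_JQ_\theta^{l,n}\,d\theta$. For finite $n$, the second moment of $dM_J^{l,n}/dP_*$ is the average of the left side of (A.14) over $J\times J$. The pairs $(\theta,\theta')$ with a given $j$ have measure $O(2^{-j})$, and $\sum_j2^{-j}e^{b_j}<\infty$. By Steps 1 and 2 and dominated convergence,

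$$\lim_{l\to\infty}\ \sup_{l\le n<\infty}E_*\big(dM_J^{l,n}/dP_*-1\big)^2=0.$$

Choose compact intervals $J_1,J_2\subset\Theta$ of positive length and a number $\theta_0$ with $\max J_1<\theta_0<\min J_2$. Fix $l$ so large that $|M_{J_1}^{l,n}(A)-M_{J_2}^{l,n}(A)|\le1/2$ for all events $A$ and all finite $n$. As $n\to\infty$, the finite-dimensional distributions converge in total variation. The same bound therefore holds for $n=\infty$, first on cylinder events and then on all events.

Suppose that $\hat\theta_i\to\theta$ in $P_{1,\theta}$ probability for every $\theta\in\Theta$. By (A.12), the same is true under $Q_\theta^{l,\infty}$. By dominated convergence, the probability of $\{\hat\theta_i<\theta_0\}$ tends to 1 under $M_{J_1}^{l,\infty}$ and to 0 under $M_{J_2}^{l,\infty}$. This contradicts the bound $1/2$.

*Part (c).* Let $n\to\infty$ along a sequence on which $I(\delta_n)/n\to\infty$, and write $\delta=\delta_n$. Observe the process on $D_n$, which has $O(\delta^{-2})$ points. Let $\Sigma(c,\theta)$ be the covariance matrix. Maximize the likelihood over a grid of mesh $\delta^7$ in a compact rectangle containing the possible values of $(c,\theta)$, with $\theta\in\Theta$. Let $\hat\theta$ be the range at a maximizer.

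Consider the balls of diameter $\theta$ in $\mathbb R^3$ centered at the points of $D_n$. These centers are coplanar and $\delta/2$-separated. Above the disk of radius $\delta/8$ about its center, each ball rises higher than all the others by $\gtrsim\delta^2$. It thus has a part of volume $\gtrsim\delta^4$ that meets no other ball. The volume representation of $K_\theta$ shows that the least eigenvalue of $\Sigma(c,\theta)$ is $\gtrsim\delta^4$.

Let $\Sigma$ be the true covariance matrix, and let $\Sigma_1$ correspond to a nearest grid point $(c_1,\theta_1)$. The entries are Lipschitz in the parameters, so $\Sigma_1^{-1/2}(\Sigma-\Sigma_1)\Sigma_1^{-1/2}$ has Frobenius norm $O(\delta^{-4}\delta^{-2}\delta^7)=O(\delta)$. The total variation distance between the two laws tends to 0. It therefore suffices to work under $\Sigma_1$.

Fix $\eta>0$, and let $\Sigma_2$ correspond to a grid point with $|\theta_2-\theta_1|\ge\eta$. The probability that its likelihood is at least that of $\Sigma_1$ is bounded by the Hellinger affinity,

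$$\det(\mathrm{Id}-R^2)^{1/4}\le\exp\{-\operatorname{tr}(R^2)/4\},\qquad R=(\Sigma_1+\Sigma_2)^{-1/2}(\Sigma_1-\Sigma_2)(\Sigma_1+\Sigma_2)^{-1/2}.$$

By (A.1), $\operatorname{tr}(R^2)\gtrsim\|c_1K_{\theta_1}-c_2K_{\theta_2}\|_{D_n}^2$. By Lemma 1(c) and (A.11), there is an $a_\eta>0$ such that $\operatorname{tr}(R^2)/4\ge a_\eta I(\delta_n)$ for large $n$. The grid has $O(2^{14n})$ points, so

$$\Pr(|\hat\theta-\theta_1|\ge\eta)\lesssim2^{14n}\exp\{-a_\eta I(\delta_n)\}\to0.$$

Since $\theta_1$ tends to the true range, $\hat\theta$ is weakly consistent. ∎
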